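# Characterizing the Singular Fluctuation of Gibbs Posteriors Across Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning curves of a singular statistical model are governed by its learning coefficient $\lambda$ and its singular fluctuation $\nu(\beta)$, which measures over-fitting at inverse temperature $\beta$. How the two are related has been open since Watanabe introduced $\nu$. We determine their universal relations for realizable analytic models. For each $\lambda$ and $\beta$ we find the exact set of possible values of $\nu(\beta)$. It is an explicit interval, which is bounded if and only if $\beta<1$. We then prove that $\nu^2/(\lambda/\beta+\nu)$ is nondecreasing in $\beta$. Conversely, every continuous nonnegative curve that obeys this law and $(1-\beta)\nu\le\lambda$ is, after normalization by $\lambda$, a limit of curves of polynomial models. As a consequence, the risk of the tempered Bayes predictor can have arbitrarily many local minima in any range of temperatures, even for a well-specified model.

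## I. Introduction

Classical learning curves rest on a nondegenerate Fisher information matrix. Neural networks, mixtures and matrix factorizations violate this condition, and counting their parameters gives the wrong answer. Singular learning theory [1], [2] replaces the parameter count by two invariants, the learning coefficient $\lambda$ and the singular fluctuation $\nu(\beta)$. To first order in the sample size $n$, a posterior draw has generalization error $2\nu/n$ and excess risk $(\lambda/\beta+\nu)/n$.

Much is known about $\lambda$. It is a real log canonical threshold, it has been computed for models such as reduced rank regression [3], and it can be estimated from posterior samples [4]. The quantity $2\nu(1)$ is also in routine use, as the limiting effective number of parameters in WAIC [5]. In regular and quasi-regular models, $\nu=\lambda$ at every temperature [6].

Outside these cases $\nu$ is poorly understood. Watanabe [7] records that its relation to singularity theory is unknown, and Yamada and Watanabe [6] note that it has remained unknown even where $\lambda$ has been computed. Two questions are basic. What does $\lambda$ imply about over-fitting? How can $\nu$ depend on the temperature? The second also decides what tempering can do, since $\nu$ enters the risk of the posterior predictive at every $\beta\ne1$.

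We answer both questions. The symmetrized KL divergence between the posterior and its population version expresses $\nu$ as the derivative of a convex function. Dilations of the limiting posterior constrain this function, and suitably weighted random energy models show that no further constraint exists.

The paper makes three contributions.

- We find the exact range of $\nu(\beta)$ over all realizable models with a given learning coefficient. For $\beta<1$ its supremum is $\lambda/(1-\beta)$. For $\beta\ge1$ it is unbounded, even among models with two parameters.
- We prove a monotonicity law that links different temperatures. Together with the upper bound, it characterizes the closure of the set of curves $\nu(\cdot)/\lambda$.
- We give the corresponding characterization for rank-one matrix factorization, and show that risk curves can oscillate arbitrarily often in $\beta$.

## II. Problem Formulation

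Let $X^n=(X_1,\dots,X_n)$ be i.i.d. with density $q$. Let $\{p(\cdot|\theta):\theta\in\Theta\}$ be a model with prior density $\pi$. The empirical risk, the population risk and the excess risk are

$$L_E(\theta)=-\frac1n\sum_{i=1}^n\log p(X_i|\theta),\qquad L_P(\theta)=\mathbb E[L_E(\theta)],\qquad K(\theta)=D\big(q\,\|\,p(\cdot|\theta)\big).$$

### A. Gibbs Posteriors

For $\beta>0$, the Gibbs posterior $P^\beta_n$ has density proportional to $\pi(\theta)e^{-n\beta L_E(\theta)}$. The Bayes posterior is the case $\beta=1$. Let $\hat\theta\sim P_n^\beta$, and let $\hat p=\int p(\cdot|\theta)\,dP_n^\beta(\theta)$ be the posterior predictive. We study

$$\overline{\mathrm{gen}}_n(\beta)=\mathbb E\big[L_P(\hat\theta)-L_E(\hat\theta)\big],\qquad G_n(\beta)=\mathbb E\big[K(\hat\theta)\big],\qquad B_n(\beta)=\mathbb E\big[D(q\|\hat p)\big].$$

We call these the generalization error, the Gibbs risk and the Bayes risk.

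### B. Learning Coefficient and Singular Fluctuation

Throughout, a *model* is a triple $(q,p,\pi)$ that satisfies Watanabe's fundamental conditions [1, Ch. 6].

**Assumption 1.**

1. The set $\Theta\subset\mathbb R^d$ is compact, is the closure of its interior, and is defined by finitely many real analytic inequalities. The prior density is the product of a nonnegative real analytic function and a positive smooth function.
2. All the densities have the same support, and $q=p(\cdot|\theta_0)$ for some $\theta_0\in\Theta$. The function $K$ is not identically zero on any open set.
3. The map $\theta\mapsto\log(q(x)/p(x|\theta))$ extends to an $L^6(q)$-valued holomorphic function on a complex neighborhood of $\Theta$. The supremum $H(x)$ of its modulus belongs to $L^6(q)$.
4. For some $\epsilon>0$, $\int H(x)^2\sup_{K(\theta)\le\epsilon}p(x|\theta)\,dx<\infty$.

The *learning coefficient* is the positive rational $\lambda$ such that $-\lambda$ is the largest pole of the meromorphic continuation of $\int K(\theta)^z\pi(\theta)d\theta$. We always write

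$$\kappa=2\lambda,\qquad s=\sqrt\beta,\qquad S(a)=\int_0^\infty r^{\kappa-1}e^{ar-r^2/2}\,dr .$$

We use the following published theorem. It is stated after substituting $r=\sqrt{2\beta t}$ for Watanabe's variable $t$ and scaling his Gaussian process to unit variance.

**Theorem A** (Watanabe [1, Ch. 6], [2]). *For every model there are a compact metric space $U$, a probability measure $\mu$ on $U$, and a continuous centered Gaussian process $\xi$ on $U$ with unit variance, none depending on $\beta$, for which the following holds. Put*

$$F(s)=\mathbb E\log\int_U S(s\xi(u))\,d\mu(u),\qquad \nu(\beta)=\frac{F'(s)}{2s}.\tag{1}$$

*Then, for each $\beta>0$, as $n\to\infty$,*

$$n\,\overline{\mathrm{gen}}_n\to2\nu,\qquad nG_n\to G\triangleq\frac\lambda\beta+\nu,\qquad nB_n\to B\triangleq\frac\lambda\beta+\Big(1-\frac1\beta\Big)\nu.\tag{2}$$

The function $\nu$ is the *singular fluctuation*. By (2), it does not depend on the choice of $(U,\mu,\xi)$. We call $\tau(\beta)=\nu(\beta)/\lambda$ the *profile* of the model.

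### C. Information Measures

Write $D_{\mathrm{SKL}}(P\|Q)=D(P\|Q)+D(Q\|P)$. The symmetrized KL information $I_{\mathrm{SKL}}$ is this divergence between a joint law and the product of its marginals. Let $\bar P^\beta_n\propto\pi e^{-n\beta L_P}$ be the population Gibbs measure. The identities of Aminian et al. [8] and Bu et al. [9, Lemma 3] give

$$n\beta\,\overline{\mathrm{gen}}_n(\beta)=I_{\mathrm{SKL}}(\hat\theta;X^n)=\mathbb E\,D_{\mathrm{SKL}}\big(P_n^\beta\,\|\,\bar P_n^\beta\big).\tag{3}$$

Thus $2\beta\nu(\beta)=sF'(s)$ is the limiting symmetrized KL information between a posterior draw and the data.

We read $1/(1-\beta)_+$ as $\infty$ when $\beta\ge1$. Norms are Euclidean, or Frobenius for matrices.

## III. Related Work

**Singular Fluctuation:** The formulas (2) are due to Watanabe [1], [2], as is the use of radial and Gaussian integration by parts in the limiting posterior. Since $B\ge0$, they immediately imply $(1-\beta)\nu\le\lambda$. They do not show whether this bound can be approached, and they do not compare different temperatures. Yamada and Watanabe [6] compute $\nu$ for quasi-regular models. Hayashi et al. [10] connect WAIC with WBIC, and Plummer [11] discusses a thermodynamic interpretation of $\nu$.

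**Tempered Posteriors:** For $\beta<1$, prior mass conditions alone yield risk bounds [12], [13]. Wang and Yang [14] derive PAC-Bayes bounds for Gibbs posteriors in terms of $\lambda$. Theorem 1 gives the exact worst-case constant at order $1/n$ in the realizable setting. Improvements from taking $\beta>1$ have been observed in deep networks [15]. We determine how large such an improvement can be, at order $1/n$, under correct specification.

**Techniques:** Hartigan [16] showed that a model with few parameters can have many nearly independent score directions. Our constructions use this idea together with the free energy calculation for Derrida's random energy model [17]. The choice of weights in Lemma 4 follows the increasing-differences argument that implements monotone allocations in mechanism design [18].

## IV. Singular Fluctuation at a Fixed Temperature

We first state the exact range of $\nu(\beta)$, and then describe the models that attain it.

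### A. Exact Range in Terms of the Learning Coefficient

Let $\mathbb E_a$ and $\mathrm{Var}_a$ refer to the density $r^{\kappa-1}e^{ar-r^2/2}/S(a)$ on $(0,\infty)$. Define

$$\nu_{\min}(\lambda,\beta)=\tfrac12\,\mathbb E_{Z\sim\mathcal N(0,1)}\big[\mathrm{Var}_{\sqrt\beta Z}(r)\big].$$

This number is positive. By Lemma 1 below, it is at most $1/2$ whenever $\lambda>1/2$.

**Theorem 1** (Proved in Appendix C). *Fix a rational $\lambda>0$ and a real $\beta>0$. The set of values of $\nu(\beta)$ over all models with learning coefficient $\lambda$ is exactly*

$$\Big[\,\nu_{\min}(\lambda,\beta),\ \frac{\lambda}{(1-\beta)_+}\Big).$$

**Remark 1** (Worst-case Gibbs risk). Among models with learning coefficient $\lambda$, the supremum of $G(\beta)$ is $\lambda/(\beta(1-\beta)_+)$. It is smallest at $\beta=1/2$, where it equals $4\lambda$. At $\beta=1$ the learning coefficient determines the Bayes risk, yet places no upper bound on the risk of a posterior draw.

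**Remark 2** (Effective number of parameters). The proof gives models with two parameters, $\lambda=1/4$, and $\nu(1)$ arbitrarily large. In the other direction, there are models with $\lambda$ arbitrarily large and $\nu\le1/2$ at every temperature.

### B. Example: Homogeneous Gaussian Models

Let $\theta=(w,v)$. The prior makes $w$ uniform on the closed unit ball of $\mathbb R^m$. Independently, $v$ has a smooth positive density $\varphi$ on the closed unit ball of $\mathbb R^N$. Let

$$p(\cdot|w,v)=\mathcal N(f(w,v),I),\qquad q=\mathcal N(0,I),$$

where $f$ is a vector-valued polynomial that is homogeneous of degree $\ell\ge1$ in $w$. Below, $d\omega$ is the uniform measure on the unit sphere of $\mathbb R^m$.

**Proposition 1** (Proved in Appendix B). *Suppose that the measure $\|f(\omega,v)\|^{-m/\ell}\varphi(v)\,d\omega\,dv$ is finite, and let $\mu$ be its normalization. Then Assumption 1 holds and $\kappa=m/\ell$. The singular fluctuation is given by (1), with this $\mu$ and with*

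$$\xi(\omega,v)=\frac{f(\omega,v)\cdot Z}{\|f(\omega,v)\|},\qquad Z\sim\mathcal N(0,I).$$

We use two families. In both, we take $N>\kappa$, so that the finiteness condition holds. Let $\sigma$ be the law of $v/\|v\|$ when $v$ has density proportional to $\|v\|^{-\kappa}\varphi(v)$.

**Pooled models.** Take $f=\|w\|^\ell v$ with $\ell$ even. For $\ell=2$, this sums $m$ quadratic units and applies a linear read-out. Here

$$F(s)=\mathbb E\log\int S(s\,e\cdot Z)\,d\sigma(e).\tag{4}$$

**Rank-one factorization.** Take $f=wv^\top$, so that $\kappa=m$ and $Z$ is an $m\times N$ Gaussian matrix. The integral over $(r,\omega)$ is a Gaussian integral in polar coordinates, and

$$F(s)=\mathbb E\log\int e^{s^2\|Ze\|^2/2}\,d\sigma(e)+\text{const}.\tag{5}$$

## V. Singular Fluctuation Across Temperatures

Theorem 1 treats one temperature at a time. We now characterize the whole curve.

### A. Monotonicity Law

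**Theorem 2** (Proved in Appendix D). *For every model, the function*

$$\beta\longmapsto\frac{\nu(\beta)^2}{G(\beta)}=\frac{\nu(\beta)^2}{\lambda/\beta+\nu(\beta)}$$

*is nondecreasing on $(0,\infty)$.*

**Remark 3** (Persistence of over-fitting). Since $\nu\le G$, Theorem 2 gives $\nu(\beta')\ge\nu(\beta)^2/G(\beta)$ for every $\beta'\ge\beta$. Convexity of $F$ alone would allow $\nu(\beta')$ to decay like $1/\sqrt{\beta'}$.

### B. Exact Characterization of Profiles

**Definition 1.** A function $\tau:(0,\infty)\to[0,\infty)$ is *admissible* if $(1-\beta)\tau(\beta)\le1$ for all $\beta$, and $\tau^2/(1/\beta+\tau)$ is nondecreasing.

Theorems 1 and 2 show that every profile is admissible. Our main result is the converse.

**Theorem 3** (Proved in Appendix E). *A continuous function on $(0,\infty)$ is a locally uniform limit of profiles of models if and only if it is admissible. Moreover, every admissible function is the limit, at all its continuity points, of profiles of pooled models with $\ell=2$.*

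Rank-one factorization realizes a smaller class, which can also be described exactly.

**Theorem 4** (Proved in Appendix E). *A continuous function $\tau$ on $(0,\infty)$ is a locally uniform limit of profiles of the rank-one factorization models of Section IV-B if and only if*

$$\tau\text{ is nondecreasing},\qquad\tau\ge1,\qquad(1-\beta)\tau(\beta)\le1.\tag{6}$$

*Every function that satisfies (6) is a limit of such profiles at all its continuity points.*

### C. Consequences for Tempering

By (2),

$$\frac G\lambda=\frac1\beta+\tau,\qquad\frac B\lambda=\tau+\frac{1-\tau}\beta.\tag{7}$$

Theorems 3 and 4 therefore also characterize the normalized risk curves. Table I lists the resulting ranges.

**Table I.** Closures of the sets of attainable values, with $\lambda$ unrestricted.

| | Regular | Rank-one factorization | All models |
|---|---|---|---|
| $\nu/\lambda$ for $\beta<1$ | $1$ | $[1,\frac1{1-\beta}]$ | $[0,\frac1{1-\beta}]$ |
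| $\nu/\lambda$ for $\beta\ge1$ | $1$ | $[1,\infty)$ | $[0,\infty)$ |
| $B(\beta)/B(1)$ for $\beta<1$ | $1$ | $[0,1]$ | $[0,\frac1\beta]$ |
| $B(\beta)/B(1)$ for $\beta>1$ | $1$ | $[1,\infty)$ | $[\frac1\beta,\infty)$ |

Taking $\beta>1$ can thus improve the Bayes risk by a factor arbitrarily close to $\beta$, and by no more. Taking $\beta<1$ can improve it by an arbitrarily large factor.

**Corollary 1** (Proved in Appendix F). *For every nonempty open interval of inverse temperatures and every integer $k$, there is a model for which both $G$ and $B$ have at least $k$ local minima in that interval. If the interval meets $(0,1)$, the model can be a rank-one factorization.*

## VI. Conclusion

We determined the exact range of the singular fluctuation given the learning coefficient and the temperature, and characterized the closure of the set of profiles by two inequalities. All statements take $n\to\infty$ with the model fixed. The models in Theorems 3 and 4 have growing $\lambda$ and designed priors. It remains open to describe all profiles at one fixed $\lambda$, and to find which profiles occur under standard priors.

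## References

[1] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[2] S. Watanabe, "Equations of states in singular statistical estimation," *Neural Networks*, 2010.

[3] M. Aoyagi and S. Watanabe, "Stochastic complexities of reduced rank regression in Bayesian estimation," *Neural Networks*, 2005.

[4] E. Lau, Z. Furman, G. Wang, D. Murfet, and S. Wei, "The local learning coefficient: A singularity-aware complexity measure," *AISTATS*, 2025.

[5] S. Watanabe, "Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory," *JMLR*, 2010.

[6] K. Yamada and S. Watanabe, "Statistical learning theory of quasi-regular cases," arXiv:1111.1832.

[7] S. Watanabe, "A limit theorem in singular regression problem," arXiv:0901.2376.

[8] G. Aminian, Y. Bu, L. Toni, M. Rodrigues, and G. Wornell, "An exact characterization of the generalization error for the Gibbs algorithm," *NeurIPS*, 2021.

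[9] Y. Bu, G. Aminian, L. Toni, M. Rodrigues, and G. Wornell, "Characterizing and understanding the generalization error of transfer learning with Gibbs algorithm," arXiv preprint, 2021.

[10] N. Hayashi, T. Kutsuna, and S. Takamuku, "An asymptotic equation linking WAIC and WBIC in singular models," arXiv:2505.13902.

[11] S. Plummer, "Singular fluctuation as specific heat in Bayesian learning," arXiv:2512.21411.

[12] T. Zhang, "From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Annals of Statistics*, 2006.

[13] A. Bhattacharya, D. Pati, and Y. Yang, "Bayesian fractional posteriors," *Annals of Statistics*, 2019.

[14] C. Wang and Y. Yang, "PAC-Bayes bounds for Gibbs posteriors via singular learning theory," arXiv:2604.17219.

[15] F. Wenzel et al., "How good is the Bayes posterior in deep neural networks really?" *ICML*, 2020.

[16] J. A. Hartigan, "A failure of likelihood asymptotics for normal mixtures," *Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer*, 1985.

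[17] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Physical Review B*, 1981.

[18] R. Myerson, "Optimal auction design," *Mathematics of Operations Research*, 1981.

## Appendix A. Preliminaries

Put $\bar r(a)=\mathbb E_a[r]=S'(a)/S(a)$ and $\rho_c(a)=(a+\sqrt{a^2+4c})/2$. For $c>0$, the latter is the positive root of $x^2=c+ax$.

**Lemma 1.**

1. *For every polynomial $g$, $\ \mathbb E_a[(r^2-ar-\kappa)g(r)]=\mathbb E_a[rg'(r)]$. In particular, $\mathbb E_a[r^2]=\kappa+a\bar r(a)$.*
2. *The functions $S(a)$ and $h(a)\triangleq a\bar r(a)$ are increasing on $\mathbb R$.*
3. *We have $\bar r(a)\le\rho_\kappa(a)\le|a|+\sqrt\kappa$. If $\kappa>1$, then also $\bar r(a)\ge\rho_{\kappa-1}(a)$ and $\mathrm{Var}_a(r)\le1$.*

*Proof.* For part 1, integrate the derivative of $r^\kappa g(r)e^{ar-r^2/2}$ over $(0,\infty)$.

For part 2, clearly $S'>0$. Also $h=\mathbb E_a[r^2]-\kappa$, so $h'=\mathrm{Cov}_a(r^2,r)>0$.

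For part 3, the inequality $\bar r^2\le\mathbb E_a[r^2]=\kappa+a\bar r$ gives the upper bound. If $\kappa>1$, integrate the derivative of $r^{\kappa-1}e^{ar-r^2/2}$ and apply Jensen's inequality:

$$\bar r=a+(\kappa-1)\mathbb E_a[1/r]\ge a+(\kappa-1)/\bar r.$$

Hence $\bar r^2\ge\kappa-1+a\bar r$, which gives both remaining claims. ∎

Let $\langle\cdot\rangle$ denote expectation under the random probability measure proportional to

$$r^{\kappa-1}e^{sr\xi(u)-r^2/2}\,dr\,d\mu(u).\tag{8}$$

By parts 1 and 3, each moment $\langle r^j\rangle$ is bounded by a polynomial in $s\sup|\xi|$. By Fernique's theorem, $\sup|\xi|$ has moments of all orders. We may therefore differentiate under the expectation:

$$F'(s)=\mathbb E\langle r\xi\rangle,\qquad F''(s)=\mathbb E\big\langle(r\xi-\langle r\xi\rangle)^2\big\rangle,\qquad\mathbb E\langle r^2\rangle=\kappa+sF'(s).\tag{9}$$

The last identity is part 1 of the lemma. Thus $F$ is convex, $F'(0)=0$, and $sF'(s)$ is nonnegative and nondecreasing for $s\ge0$.

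## Appendix B. Example: Homogeneous Gaussian Models

*Proof of Proposition 1.* The log-likelihood ratio $\|f\|^2/2-f\cdot x$ is a polynomial in $\theta$. On a bounded complex neighborhood of $\Theta$, its modulus is at most $C(1+\|x\|)$. Since $\sup_\theta p(x|\theta)$ has Gaussian tails, Assumption 1 holds.

Write $w=t\omega$, where $t$ has density $mt^{m-1}$ on $[0,1]$. As $K=\|f\|^2/2$,

$$\int K^z\pi\,d\theta=\frac{2^{-z}m}{2\ell z+m}\int\|f(\omega,v)\|^{2z}\varphi(v)\,d\omega\,dv.$$

The last integral is finite and positive for real $z\ge-m/(2\ell)$. The left side is therefore holomorphic to the right of $-m/(2\ell)$ and diverges at that point. Hence $\kappa=m/\ell$.

Put $Z=n^{-1/2}\sum_iX_i$, which is standard Gaussian, and $r=\sqrt{n\beta}\,t^\ell\|f(\omega,v)\|$. In the coordinates $(r,\omega,v)$, the posterior is exactly the measure (8) conditioned on

$$r\le\sqrt{n\beta}\,\|f(\omega,v)\|.$$

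Denote its expectation by $\langle\cdot\rangle_n$. The measure $\bar P_n^\beta$ has the same form without the factor $e^{sr\xi}$. The normalizing constants cancel in the symmetrized KL divergence, and the average of $r\xi$ under $\bar P^\beta_n$ has mean zero over $Z$. So (3) gives

$$n\beta\,\overline{\mathrm{gen}}_n=s\,\mathbb E\langle r\xi\rangle_n.$$

For fixed $Z$, the conditioning events increase to a set of full measure, so $\langle r\xi\rangle_n\to\langle r\xi\rangle$. Given $(\omega,v)$, truncation can only reduce the mean of $r$. Lemma 1 then yields $|\langle r\xi\rangle_n|\le\|Z\|(s\|Z\|+\sqrt\kappa)$. By dominated convergence, $n\,\overline{\mathrm{gen}}_n\to F'(s)/s$. ∎

Formulas (4) and (5) define $F$, and hence $\nu$, for any probability measure $\sigma$ on the unit sphere of $\mathbb R^N$.

**Lemma 2.** *Let $N>\kappa$ and let $\sigma$ be finitely supported. In either family, there are smooth positive priors whose singular fluctuations converge, at every $\beta$, to the function $\nu$ defined by $\sigma$.*

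*Proof.* Write $\sigma=\sum_i\sigma_i\delta_{e_i}$. Take $\varphi$ proportional to $\eta+\sum_i\sigma_i\psi_{i,\eta}$, where $\psi_{i,\eta}$ is a smooth probability density supported within distance $\eta$ of $e_i/2$. The function $\|v\|^{-\kappa}$ is integrable on the ball, and takes the same value at all the points $e_i/2$. The induced angular measures therefore converge weakly to $\sigma$ as $\eta\to0$.

For fixed $Z$, the quantity $\langle r\xi\rangle$ is a ratio of integrals of continuous functions against the angular measure, with positive denominator. It is bounded by $\|Z\|(s\|Z\|+\sqrt\kappa)$. Dominated convergence completes the proof. ∎

## Appendix C. Proof of Theorem 1

### 1. Lower Bound

Both $h$ and $S$ are increasing, so Chebyshev's association inequality gives

$$s\langle r\xi\rangle=\frac{\int h(s\xi)S(s\xi)\,d\mu}{\int S(s\xi)\,d\mu}\ge\int h(s\xi)\,d\mu.$$

Each $\xi(u)$ is standard Gaussian. Taking expectations and integrating by parts,

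$$2\beta\nu\ge s\,\mathbb E[Z\bar r(sZ)]=\beta\,\mathbb E[\bar r'(sZ)]=\beta\,\mathbb E[\mathrm{Var}_{sZ}(r)]=2\beta\nu_{\min}.$$

### 2. Upper Bound

Expand $\xi=\sum_iZ_ig_i$, with independent standard Gaussians $Z_i$ and continuous functions $g_i$. The series converges in $L^2$ with respect to the supremum norm, and $\sum_ig_i^2=1$. Gaussian integration by parts in each $Z_i$ gives

$$F'(s)=\sum_i\mathbb E\big[Z_i\langle rg_i\rangle\big]=s\,\mathbb E\langle r^2\rangle-s\sum_i\mathbb E\big[\langle rg_i\rangle^2\big].$$

Choose $i$ such that $g_i$ is not zero $\mu$-almost everywhere. Then $rg_i$ has positive variance under (8), so $\langle rg_i\rangle$ is strictly increasing in $Z_i$. It is therefore nonzero almost surely, and the last sum is positive. By (9),

$$F'(s)<s\big(\kappa+sF'(s)\big).$$

Substituting $F'=2s\nu$ gives $(1-\beta)\nu<\lambda$.

### 3. Attainment

Choose $m$ and an even $\ell$ with $m/\ell=2\lambda$. For the scalar model $f=\|w\|^\ell$, the process $\xi$ is constant on $U$. Hence $\nu=\nu_{\min}$.

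Now use (4), with $\sigma$ uniform on $M$ standard basis vectors, and call the resulting function $\nu_M$. Then $\nu_1=\nu_{\min}$, and (9) reads

$$\kappa+2\beta\nu_M(\beta)=\mathbb E\,\frac{\sum_{i\le M}S''(sZ_i)}{\sum_{i\le M}S(sZ_i)}.$$

For $\beta<1$, the strong law of large numbers shows that the ratio converges almost surely to

$$\frac{\int_0^\infty r^{\kappa+1}e^{-(1-\beta)r^2/2}dr}{\int_0^\infty r^{\kappa-1}e^{-(1-\beta)r^2/2}dr}=\frac\kappa{1-\beta}.$$

Fatou's lemma gives $\liminf_M\nu_M(\beta)\ge\lambda/(1-\beta)$. The function $\beta\nu_M(\beta)$ is nondecreasing. Comparing with inverse temperatures just below $1$ therefore shows that $\nu_M(\beta)\to\infty$ for every $\beta\ge1$.

Let $\nu_{\min}<t<\lambda/(1-\beta)_+$. Choose $M$ with $\nu_M(\beta)>t$, and take $N>\max\{M,\kappa\}$. Lemma 2 provides two priors on the same pooled model, one with $\nu(\beta)<t$ and one with $\nu(\beta)>t$. Their convex combinations are smooth and positive. By the dominated convergence argument in Lemma 2, $\nu(\beta)$ is continuous along this segment. Some combination therefore has $\nu(\beta)=t$. ∎

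### 4. Models with Two Parameters

Take $m=N=1$ and $f=w^2(Q_1(v),\dots,Q_M(v))$, where the $Q_i$ are the Lagrange basis polynomials for $M$ distinct points of $(-1,1)$. They sum to one, so they have no common zero. Proposition 1 gives $\lambda=1/4$.

Let $\varphi$ converge weakly to the uniform measure on these $M$ points. As in Lemma 2, the singular fluctuation converges to $\nu_M$. For $\beta\ge1$, this is unbounded in $M$, as claimed in Remark 2.

## Appendix D. Proof of Theorem 2

Let $\Delta=r^2-sr\xi-\kappa$. This is the score of the measure (8) under dilations of $r$. Apply part 1 of Lemma 1 conditionally on $u$, with $g$ equal to $1$, $r\xi$ and $\Delta$ in turn:

$$\langle\Delta\rangle=0,\qquad\langle\Delta\,r\xi\rangle=\langle r\xi\rangle,\qquad\langle\Delta^2\rangle=\langle2r^2-sr\xi\rangle=2\kappa+s\langle r\xi\rangle.$$

It follows that $F'=\mathbb E\langle\Delta\,(r\xi-\langle r\xi\rangle)\rangle$. The Cauchy–Schwarz inequality and (9) give

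$$(F')^2\le(2\kappa+sF')\,F''.\tag{10}$$

Since $F'=2s\nu$ and $\kappa+sF'=2\beta G$, we have $\nu^2/G=(F')^2/(2(\kappa+sF'))$. Differentiating,

$$\frac d{ds}\,\frac{(F')^2}{\kappa+sF'}=\frac{F'\big[(2\kappa+sF')F''-(F')^2\big]}{(\kappa+sF')^2}.$$

This is nonnegative, by (10) and $F'\ge0$. ∎

## Appendix E. Exact Characterization of Profiles

### 1. Necessity

Theorems 1 and 2 show that every profile is admissible.

For rank-one factorization, (5) is convex as a function of $\beta=s^2$. Its derivative in $\beta$ is $\nu$, and its derivative at $\beta=0$ is $m/2=\lambda$. So $\tau$ is nondecreasing and $\tau\ge1$. Theorem 1 gives the last condition in (6).

Both sets of conditions are preserved by pointwise limits.

### 2. A Common Form for the Two Families

Let $\kappa\to\infty$ through the integers. In the pooled family take $\ell=2$ and $m=2\kappa$. In the factorization family take $m=\kappa$.

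If $\sigma=\sum_i\sigma_i\delta_{e_i}$ is supported on standard basis vectors, then both (4) and (5) have the form

$$F(s)=\mathbb E\log\sum_i\sigma_i\,e^{\kappa P_\kappa(s,Y_i)}+\text{const},\tag{11}$$

where the $Y_i$ are i.i.d. copies of a variable $Y$. The ingredients are as follows, with $\rho=\rho_1$.

| | Pooled | Factorization |
|---|---|---|
| $Y$ | $\mathcal N(0,1/\kappa)$ | $\chi^2_\kappa/\kappa$ |
| $P_\kappa(s,y)$ | $\kappa^{-1}\log\big(S(s\sqrt\kappa\,y)/S(0)\big)$ | $s^2y/2$ |
| $P(s,y)$ | $\int_0^{sy}\rho(z)\,dz$ | $s^2y/2$ |
| $y_0$ | $0$ | $1$ |
| $J(y)$ | $y^2/2$ | $(y-1-\log y)/2$ |

We need four properties.

**(a)** We have $Y\to y_0$ in probability, and $\kappa^{-1}\log\mathbb P(Y\ge y)\to-J(y)$ for every $y\ge y_0$. This is Cramér's theorem. The function $J$ is continuous and strictly increasing on $[y_0,\infty)$, and $J(y_0)=0$.

**(b)** The function $P_\kappa(s,\cdot)$ is increasing and converges locally uniformly to $P(s,\cdot)$. In the pooled case, Lemma 1 gives $|\bar r-\rho_\kappa|\le\rho_\kappa-\rho_{\kappa-1}\le1$. Since $\rho_\kappa(\sqrt\kappa z)=\sqrt\kappa\rho(z)$, integration yields $|P_\kappa-P|\le s|y|/\sqrt\kappa$.

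**(c)** For $y'\ge y\ge y_0$, the difference $P(s,y')-P(s,y)$ is nondecreasing in $s$. Indeed, $\partial_sP$ equals $y\rho(sy)$ or $sy$, and both increase with $y\ge y_0$.

**(d)** For each $s>0$ there are constants $c,C>0$ such that $\mathbb E\,e^{c\kappa|P_\kappa(s,Y)|}\le e^{C\kappa}$. In the pooled case, Lemma 1 gives $|P_\kappa|\le s|y|+s^2y^2/2\le\frac12+s^2y^2$, and $\mathbb Ee^{\kappa Y^2/4}=\sqrt2$. In the factorization case, $\mathbb Ee^{\kappa Y/4}=2^{\kappa/2}$.

The next lemma is the standard random energy calculation.

**Lemma 3.** *Fix $s>0$ and $y\ge y_0$, and let $M=\lceil e^{\kappa J(y)}\rceil$. Then, in $L^1$,*

$$\frac1\kappa\log\sum_{i\le M}e^{\kappa P_\kappa(s,Y_i)}\longrightarrow\max_{y_0\le x\le y}\big[P(s,x)+J(y)-J(x)\big].$$

*Proof.* In absolute value, the left side is at most $\kappa^{-1}\log M+\max_i|P_\kappa(s,Y_i)|$. By (d), this maximum exceeds $t$ with probability at most $Me^{C\kappa-c\kappa t}$. The left side is therefore bounded in $L^2$, and it suffices to prove convergence in probability. For $y=y_0$, this follows from (a) and (b).

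Suppose that $y>y_0$, and let $M(x)$ count the indices with $Y_i\ge x$. For $x\ge y_0$, it is binomial with mean $e^{\kappa(J(y)-J(x))+o(\kappa)}$.

If $y_0\le x<y$, this mean diverges. By Chebyshev's inequality, $M(x)$ is at least half its mean with probability tending to one. The sum is at least $M(x)e^{\kappa P_\kappa(s,x)}$. This gives the lower bound, with the endpoint $x=y$ following by continuity.

For the upper bound, fix $\delta>0$. By Markov's inequality, the following hold with probability tending to one:

- $M(y+\delta)=0$;
- $M(x)\le e^{\kappa(J(y)-J(x)+\delta)}$ at each of the finitely many points $x=y_0+j\delta\le y+\delta$, $j\ge1$.

The terms with $Y_i\in[x,x+\delta)$ then contribute at most $e^{\kappa(P_\kappa(s,x+\delta)+J(y)-J(x)+\delta)}$. Those with $Y_i<y_0+\delta$ contribute at most $Me^{\kappa P_\kappa(s,y_0+\delta)}$. Add these bounds, let $\kappa\to\infty$, and then let $\delta\to0$. ∎

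### 3. Prescribing a Staircase

We combine several random energy models, with weights chosen so that the $j$th takes over at a prescribed temperature.

**Lemma 4.** *Let $0<s_1<\dots<s_k<s_{k+1}=\infty$ and $y_0\le y_1\le\dots\le y_k$. Suppose that*

$$P(s_j,\cdot)-J(\cdot)\ \text{ is nondecreasing on }[y_0,y_j],\qquad1\le j\le k.\tag{12}$$

*Then there are finitely supported measures $\sigma_\kappa$ whose functions $F_\kappa$ satisfy*

$$F_\kappa'(s)/\kappa\longrightarrow\partial_sP(s,y_j)\qquad\text{for all }s\in(s_j,s_{j+1}),\ 1\le j\le k.$$

*Proof.* Set $C_0=0$, and define

$$C_j=C_{j-1}+P(s_j,y_j)-P(s_j,y_{j-1}),\qquad A_j(s)=P(s,y_j)-C_j.$$

By (c), the difference $A_j-A_{j-1}$ is nondecreasing in $s$. It vanishes at $s_j$. Hence

$$\max_{0\le i\le k}A_i(s)=A_j(s)\qquad\text{for }s\in(s_j,s_{j+1}).\tag{13}$$

By (12), the numbers $c_j=C_j-J(y_j)$ are nondecreasing in $j$.

For $0\le j\le k$, take disjoint groups of $\lceil e^{\kappa J(y_j)}\rceil$ standard basis vectors, in a space of dimension $N>\kappa$. Let $\sigma_\kappa$ give each vector of group $j$ mass proportional to $e^{-\kappa C_j}$.

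The logarithm of a sum of $k+1$ positive terms differs from the largest of their logarithms by at most $\log(k+1)$. So (11) and Lemma 3 show that, after subtracting constants independent of $s$,

$$\frac{F_\kappa(s)}\kappa\longrightarrow\Phi(s)=\max_{0\le j\le k}\ \max_{y_0\le x\le y_j}\big[P(s,x)-J(x)-c_j\big].$$

We claim that $\Phi=\max_jA_j$. The choice $x=y_j$ gives $\Phi\ge A_j$, and the term with $j=0$ equals $A_0$.

For the reverse inequality, recall that $c_j$ is nondecreasing. For $j\ge1$ it therefore suffices to consider $x\in[y_{j-1},y_j]$. Put $A(s)=P(s,x)-J(x)-c_j$. By (12),

$$A(s_j)\le A_j(s_j)=A_{j-1}(s_j).$$

By (c), both $A_j-A$ and $A-A_{j-1}$ are nondecreasing in $s$. So $A\le A_j$ for $s\ge s_j$, and $A\le A_{j-1}$ for $s\le s_j$. This proves the claim.

The functions $F_\kappa/\kappa$ are convex, so their derivatives converge wherever $\Phi$ is differentiable. By (13), $\Phi'(s)=\partial_sP(s,y_j)$ on $(s_j,s_{j+1})$. ∎

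### 4. Proof of Theorems 3 and 4

Given a nonnegative function $\tau$, define its *level* by

$$y(s)=\frac{s\,\tau(s^2)}{\sqrt{1+s^2\tau(s^2)}}\quad\text{(pooled case)},\qquad y(s)=\tau(s^2)\quad\text{(factorization case)}.$$

In the pooled case, $y^2=\tau^2/(1/\beta+\tau)$. The equation $\rho(z)^2=1+z\rho(z)$ also shows that $\rho(sy)=\sqrt{1+\beta\tau}$. Hence, in both cases,

$$s\,\tau(s^2)=(\partial_sP)(s,y(s)).\tag{14}$$

For fixed $s$, this is an increasing bijection between values of $y$ and values of $\tau$. Both directions are jointly continuous in $s$ and the other argument.

Let $\tau$ be the target function. It is admissible in the pooled case, and satisfies (6) in the factorization case. Its level is thus nondecreasing and at least $y_0$. We check that $P(s,\cdot)-J$ is nondecreasing on $[y_0,y(s)]$.

- In the pooled case, the derivative at $x$ is $s\rho(sx)-x$. At $x=y(s)$, it is nonnegative because $\tau\le1+\beta\tau$. Since $\rho(z)/z$ decreases on $(0,\infty)$, it is also nonnegative for $0\le x\le y(s)$.
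- In the factorization case, the derivative is $(1-(1-\beta)x)/(2x)$. By (6), this is nonnegative for $1\le x\le\tau(\beta)$.

For an integer $k\ge2$, put $s_j=j/k$, $t_j=(j+\frac12)/k$ and $y_j=y(s_j)$, for $1\le j\le k^2$. These data satisfy (12).

The profile associated with $F_\kappa$ is $F_\kappa'(s)/(\kappa s)$. By Lemma 4 and (14), its level at $t_j$ converges to $y_j$. Choose $\kappa$ large and then apply Lemma 2. We obtain a model in the required family, with a smooth positive prior, whose level $y^{(k)}$ satisfies

$$|y^{(k)}(t_j)-y(s_j)|\le1/k,\qquad1\le j\le k^2.$$

By the necessity part, $y^{(k)}$ is nondecreasing. Therefore, for $3/k\le s\le k$,

$$y(s-2/k)-1/k\ \le\ y^{(k)}(s)\ \le\ y(s+2/k)+1/k.$$

So $y^{(k)}\to y$ at every continuity point of $y$, and locally uniformly if $y$ is continuous. By (14), the profiles converge to $\tau$ in the same sense. ∎

## Appendix F. Proof of Corollary 1

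Shrink the interval to $(\beta_0,\beta_1)$, with $\beta_0>0$, so that it lies in $(0,1)$ or in $(1,\infty)$. Choose the former if possible. Let $\tau$ be a nondecreasing step function with $k+1$ jumps, all inside this interval.

- If the interval lies in $(1,\infty)$, take all values of $\tau$ in $(0,1)$. The expression $\tau^2/(1/\beta+\tau)$ increases in both $\tau$ and $\beta$, so $\tau$ is admissible.
- If the interval lies in $(0,1)$, take $\tau=1$ before the first jump and values in $(1,1/(1-\beta_0))$ afterwards. Then (6) holds.

Consider the two curves that (7) associates with $\tau$. Between consecutive jumps, $G/\lambda$ strictly decreases, and at each jump it increases. In the first case, the same is true of $B/\lambda$. In the second case, $B/\lambda$ strictly increases between consecutive jumps and decreases at each jump.

Evaluate both curves at points just before and just after each jump. Each gives $2k+2$ values that strictly alternate between rising and falling. These points are continuity points of $\tau$, so Theorem 3 or Theorem 4 provides a model with the same strict inequalities. Its functions $G$ and $B$ are continuous, and each therefore has at least $k$ local minima in the interval. ∎
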